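# Greedy increase steps for $c$-optimal design can take triply exponential time

Claude

*Autonomous unpublished manuscript*

## Abstract

Richtárik's rank-one method for $c$-optimal design and six related problems raises one weight per iteration, chosen by the Frank-Wolfe rule. He also proposes choosing the weight with the best guaranteed decrease of the objective. The complexity analysis of either rule rests on a boundedness assumption. We show that for the second rule no reasonable bound survives without it.

We construct rational instances in dimension $n$, of size polynomial in $n$, on which this rule, started from uniform weights, needs $2^{2^{2^{\Omega(n)}}}$ iterations to improve the objective by one percent. For any fixed $\eta>0$, the objective can be kept $m^{1/2-\eta}$ times too large throughout, where $m$ is the number of input vectors. The same holds for the rule of largest actual decrease. More generally, it holds for every method that only raises weights, one at a time, does not overshoot the exact line search, and gains a prescribed inverse-polynomial fraction of the best guaranteed decrease. The Frank-Wolfe rule solves the same instances to relative error $\delta$ in $O(m\ln m+m/\delta)$ iterations.

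**Keywords:** $c$-optimal design, relative scale, rank-one update, greedy algorithm, Frank-Wolfe algorithm, Klee-Minty cube, lower bound.

**Mathematics Subject Classification:** 62K05, 65K05, 90C05, 90C25, 90C60.

## 1 Introduction

Let $a_1,\dots,a_m$ span $\mathbf R^n$ and let $d\ne0$. We study the problem

$$\boxed{\psi^*=\inf\Big\{\psi(w)=\big(d^TG(w)^{-1}d\big)^{1/2}\ :\ w>0,\ \sum_jw_j=1\Big\},\qquad G(w)=\sum_jw_ja_ja_j^T.}\tag{P3}$$

This is $c$-optimal design, the central one of the seven problems in [12]. Algorithm 2 of that paper starts from uniform weights and moves towards the Frank-Wolfe vertex with exact line search. If the numbers $\gamma_j=a_j^TG(w)^{-1}a_j$ of these vertices stay below $\Gamma$, it reaches relative error $\delta$ within

$$2\Gamma(\ln\Gamma+\ln\ln m+8/\delta)\tag{1}$$

iterations [12, Theorem 34].

Section 7.3 of [12] suggests an improvement at the same order of cost per iteration: compute a guaranteed decrease for every vertex and take the best one. The guarantee for one step can only get better, so the argument behind (1) still applies. One may therefore hope that a bound free of $\Gamma$ would cover this rule too.

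We show that any such bound must be at least triply exponential in a power of the input size. On our instances $n=9k+6$ and $m$ is polynomial in $k$, and greedy selection makes almost no progress for

$$2^{2^{2^{k-2}}}$$

iterations (Theorem 11). The result is for exact arithmetic and for methods without decrease steps, which is the setting of [12, Section 7]. The instances contain repeated vectors.

Greedy variants of the Frank-Wolfe method are usually analyzed by comparing each step with a Frank-Wolfe step [16]. The rule of [12] is also an analogue of the Gauss-Southwell-Lipschitz rule of coordinate descent [11]. For $D$-optimal design the greedy and Frank-Wolfe vertices coincide [6], and the complexity is polynomial [9]. For other criteria, boundedness assumptions appear in [1, 2], and convergence without rates is studied in [4, 14]. Failures on $c$-optimal design are known for other methods, namely the multiplicative algorithm [13] and an exchange algorithm with a bad ordering [7]. We know of no earlier superpolynomial lower bound for the rules considered here.

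### 1.1 Three exponentials: overview

The following description is informal.

1. *A long path.* We take a linear program with a simplex path of about $2^k$ pivots. It is a cube of Klee-Minty type [3, 10], preceded by a timer that fixes the order in which columns are first used. Jeroslow [8] used such polytopes against the greatest-improvement pivot rule. Our path instead prefers the column that left the basis most recently, as in the last-in-first-out rules of [15].

2. *Repeated squaring of weights.* We replace each column by two vectors that differ in the sign of a private coordinate. The decrease offered by an improving column is then proportional to its own weight. A greedy method therefore ignores a light improving column and keeps diluting the column that has just become obsolete. If their unnormalized weights are $M$ and $M'$, this lasts until the total weight is about $M'^2/M$. The method thus follows the simplex path, and the logarithm of the weight ratios grows geometrically with the number of pivots.

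3. *Slow dilution.* Diluting a weight by a factor $F$ takes a power of $F$ steps. This is the zigzagging found by Canon and Cullum [5].

### 1.2 Contents

Section 2 defines the class of methods. Section 3 describes the linear program, and Section 4 turns it into an instance of (P3). Section 5 analyzes the iterations that make up one pivot. The lower bound is proved in Section 6 and compared with the Frank-Wolfe rule in Section 7.

### 1.3 Notation and basic concepts

Put $r_j=a_j^TG(w)^{-1}d/\psi(w)$. In the notation of [12] this is $\beta^j/\sqrt\alpha$. The Frank-Wolfe rule maximizes $|r_j|$.

An *increase step* on $j$ of length $\kappa>0$ adds $\kappa$ to $w_j$ and then divides all weights by $1+\kappa$. If $w'$ is the result, the *gain* of the step is

$$\Delta=1-\psi^2(w')/\psi^2(w).$$

We use the identity $\psi^*=\min\{\|v\|_1:\sum_jv_ja_j=d\}$ from [12, Section 2]. Constants in $O(\cdot)$ are absolute, and $k$ is always assumed to exceed a suitable absolute constant.

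## 2 Greedy increase steps

We first collect what we need from [12] (Propositions 15 and 16, Corollary 26, Theorem 29, equation (42) and Lemma 31).

**Fact 1.** *The function $\psi^2$ is convex, and its derivative towards vertex $j$ is $\psi^2(1-r_j^2)$. Also $\gamma_j\le1/w_j$. If $r=|r_j|>1$ and $\gamma=\gamma_j>r^2$, the gain and its maximizer are*

$$\Delta(\kappa)=\frac{\kappa\,[r^2-1-(\gamma-r^2)\kappa]}{1+\gamma\kappa},\qquad \kappa^*=\frac1\gamma\Big(r\sqrt{\frac{\gamma-1}{\gamma-r^2}}-1\Big).$$

*Moreover, $(r-1)/\gamma\le\kappa^*$ and $\Delta((r-1)/\gamma)\ge(r-1)^2/\gamma$.*

**Definition 2.** Let $K\ge1$. An increase step on $j$ is *$K$-greedy* if $|r_j|>1$, its length is at most that of the exact line search, and

$$\Delta\ \ge\ \frac1K\max_{i:\,|r_i|\ge1}\frac{(|r_i|-1)^2}{\gamma_i}.$$

The rule of [12, Section 7.3] selects a maximizer $i^*$ of the right-hand side. It is $1$-greedy, both with the exact step and with the step $(r-1)/\gamma$. So is the increase step of largest actual gain. So is the better of the exact steps on $i^*$ and on the Frank-Wolfe vertex.

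**Lemma 3 (One step).** *Suppose $r=|r_j|>1$, $\gamma-r^2\ge1$ and $0<\kappa\le\kappa^*$. Then*

(i) $\Delta\le(r-1)^2/(\gamma-r^2)$;

(ii) $\kappa<1$, *and* $\Delta\ge\kappa^2/16$ *if* $r\le3$;

(iii) $|r_j|\ge1$ *after the step.*

*Proof.* Let $x=(\gamma-r^2)\kappa$. Replacing the denominator of $\Delta$ by the smaller number $1+x$ gives

$$(\gamma-r^2)\Delta\le r^2+1-\frac{r^2}{1+x}-(1+x)\le(r-1)^2.$$

Next, $(\gamma-1)/(\gamma-r^2)\le r^2$, so $\kappa^*\le(r^2-1)/\gamma<1$. If $r\le3$, then $\kappa^*\le4(r-1)/\gamma$, and hence $\Delta(\kappa^*)\ge(r-1)^2/\gamma\ge(\kappa^*)^2/16$. The gain is concave in $\kappa/(1+\kappa)$, so $\Delta(\kappa)\ge(\kappa/\kappa^*)\Delta(\kappa^*)\ge\kappa^2/16$.

Finally, the derivative towards vertex $j$ stays nonpositive up to the minimizer, which is (iii). $\square$

## 3 A linear program with a long path

### 3.1 The columns

Fix integers $k$, $R\ge2$ and $1\le K\le2^k$, and set

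$$q=2k+1,\qquad p=3k+1,\qquad X=p^3,\qquad\mu=p^{-20}.$$

A *column* will be a linear form in $y=(y_0,\dots,y_p)$. Level $0$ consists of the column $b_0(y)=y_0$. Each level $\ell=1,\dots,p$ consists of two columns,

$$b_{\ell,\sigma}(y)=y_0-y_\ell+\phi_{\ell,\sigma}(y),\qquad\sigma\in\{0,1\}.$$

Levels $1,\dots,q$ are *timers*, with

$$\phi_{\ell,0}=0,\qquad\phi_{1,1}=q\mu y_0,\qquad\phi_{\ell,1}=y_{\ell-1}-\mu y_0\quad(2\le\ell\le q).$$

For $i=1,\dots,k$, level $q+i$ is *counter* $i$. It has $\phi_{q+i,0}=-\theta_i$ and $\phi_{q+i,1}=\theta_i$, where

$$\pi_i=\mu\Big(\frac{2y_{k+i}}{k+2-i}-y_q-\mu y_0\Big),\qquad\theta_1=\pi_1-\mu^3y_0,\qquad\theta_i=\pi_i+\mu y_{q+i-1}\quad(i\ge2).$$

We call all these columns *ordinary*. Apart from the term $y_{\ell-1}$ in a timer, the coefficients of each $\phi_{\ell,\sigma}$ have absolute sum at most $p\mu$. The right-hand side and one more column, the *prize*, are

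$$\bar d=(X-p)b_0+\sum_{\ell=1}^pb_{\ell,0},\qquad b_*=\frac RX\,\bar d.$$

### 3.2 Bases

A *basis* $B$ consists of one column from each level. Let $y^B$ solve $b_i(y^B)=1$ for $i\in B$. Thus $y_0^B=1$, and $y^B_\ell=\phi_{\ell,\sigma}(y^B)$ for the chosen $\sigma$. Put

$$\psi_B=\bar d(y^B),\qquad c_i=c_i(B)=b_i(y^B)-1.$$

Column $i$ is *improving* at $B$ if $c_i>0$.

**Lemma 4.** *For every basis $B$ the following hold.*

(i) $|b_i(y)|\le12p\max_{j\in B}|b_j(y)|$ *for all $y$ and all ordinary $i$.*

(ii) $\bar d=\sum_{i\in B}\xi_ib_i$, *with $\xi_i>0$ and $\sum_i\xi_i=\psi_B=X(1+O(\mu))$.*

(iii) $|c_i|\le1$ *for ordinary $i$, and $1/2\le c_*\le1.01R$.*

*Proof.* For (i), scale the maximum to $1$. Forward substitution gives $|y_0|\le1$, then $|y_\ell|\le3\ell$ on timers, then $|y_\ell|\le3$ on counters. The coefficients of an ordinary column have absolute sum at most $4$.

For (ii), compare the coefficients of $y_p,y_{p-1},\dots,y_0$ in turn. On counters this gives $\xi\in[1/2,2]$. On timer $\ell$ it gives $\xi=1+O(p\mu)$, plus the value of $\xi$ on timer $\ell+1$ if that timer has $\sigma=1$. So $\xi\in[1/2,2p]$ on timers, and $\xi_0=X-O(p^2)>0$. Evaluating at $y^B$ gives $\sum_i\xi_i=\psi_B$.

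The remaining claims follow from $|y^B_\ell|\le p\mu$ for $\ell\ge1$. $\square$

### 3.3 The path

Let $B_0$ have $\sigma=0$ on all levels. A pivot *switches* one level to its other column. The first $p$ pivots switch, in this order:

- timers $1,\dots,k$;
- timer $k+i$ followed by counter $i$, for $i=1,\dots,k$;
- timer $q$.

After that, each pivot switches the highest-numbered counter that has an improving column, for as long as there is one. Denote the bases by $B_0,\dots,B_N$. Pivot $\nu$ brings in column $e_\nu$ and removes column $o_\nu$. We call it *quick* if $e_\nu=o_{\nu-2}$.

**Lemma 5 (The path).** *We have $N=p+2^k-1$, and the following hold.*

(i) *Let $\nu<p$. All nonbasic columns have $|c_i(B_\nu)|\ge\mu^2$. The improving columns are the prize, one timer column and at most one counter column, and none of them has been basic yet. The column $e_{\nu+1}$ is the counter column if there is one, and otherwise the timer column.*

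(ii) *Let $\nu\ge p$. All nonbasic columns have $|c_i(B_\nu)|\ge\mu^{k+2}$. The improving ordinary columns are counter columns that have been basic before. If $\nu<N$, then $e_{\nu+1}$ is the one among them that left most recently.*

(iii) *None of the first $p$ pivots is quick, and no two consecutive pivots are quick.*

*Proof.* Suppose exactly the timers $1,\dots,j$ have been switched. Then $y_\ell=(q+1-\ell)\mu$ for $1\le\ell\le j$, and $y_\ell=0$ on the other timers. The nonbasic column of timer $\ell$ has $c=-y_\ell$ if $\ell\le j$, $c=(q-j)\mu$ if $\ell=j+1$, and $c=-\mu$ if $\ell>j+1$.

It follows that $\pi_i=-\mu^2$ until timer $k+i$ is switched, then $\pi_i=\mu^2$ until timer $q$ is switched, and $\pi_i=0$ afterwards. By induction on $i$, $|y_{q+i}|\le2\mu^2$ and $|\theta_i-\pi_i|\le2\mu^3$. The nonbasic column of counter $i$ has $c=-2y_{q+i}$. This proves (i).

From $B_p$ on, writing $\sigma_j$ for the choice made by counter $j$, we have

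$$y_{q+i}=-\mu^{i+2}\prod_{j\le i}(2\sigma_j-1).$$

Form a binary number whose $i$-th digit from the left is $1$ when counter $i$ has an improving column. At $B_p$ all digits are $1$. Switching counter $i$ complements digits $i,\dots,k$. So each pivot subtracts one from the number, which gives $N$.

Let digits $j<i$ both be $1$. We claim that counter $i$ was switched more recently than counter $j$. This is clear if the last switch of $j$ was among the first $p$ pivots. Otherwise that switch set digit $j$ to $0$ and digit $i$ to $1$. Digit $j$ can return to $1$ only after digit $i$ has become $0$, and this requires a switch of $i$. So (ii) holds.

Finally, two switches of the same level are at least four pivots apart unless the level is counter $k$, and no level is switched twice in a row. This gives (iii). $\square$

## 4 The instance

### 4.1 Splitting the columns

Give every column $i$, including the prize, a private coordinate $z_i$. Define vectors $a_i^\pm$ and $d$ by

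$$\langle a_i^\pm,(y,z)\rangle=b_i(y)\pm z_i,\qquad\langle d,(y,z)\rangle=\bar d(y).$$

The $a_i^\pm$ span a space of dimension $n=3p+3=9k+6$. Put $\Lambda=(K/\mu^5)^{10}$ and $P=R^2\Lambda^3$. The instance contains the following number of copies of each of $a_i^+$ and $a_i^-$.

| Column | Copies |
|---|---|
| $b_0$ | $(X-p)P$ |
| $b_{\ell,0}$ | $P$ |
| $b_{\ell,1}$, counter | $R^2\Lambda^2$ |
| $b_{\ell,1}$, timer | $R^2\Lambda$ |
| $b_*$ | $1$ |

Thus $2PX\le m\le2PX(1+\mu)$. Since $d=\frac X{2R}(a_*^++a_*^-)$, we have

$$\psi^*\le X/R.\tag{2}$$

We work with unnormalized weights. Each copy starts with weight $1$, and the total weight is denoted by $S$. A step of length $\kappa$ adds $\kappa S$ to one weight. Let $u_i^\pm$ be the combined weight of the copies of $a_i^\pm$, and put

$$U_i=u_i^++u_i^-,\qquad h_i=4u_i^+u_i^-/U_i\le U_i.$$

Let $(\hat y,\hat z)$ solve $G(u)(\hat y,\hat z)=(S/\psi)d$, and put $s_i=b_i(\hat y)$. Then $r_i^\pm=s_i\pm\hat z_i$ and $\bar d(\hat y)=\psi$. The equation for $z_i$ reads $u_i^+r_i^+=u_i^-r_i^-$. Therefore

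$$r_i^\pm=\frac{2u_i^\mp}{U_i}s_i,\qquad\sum_ih_is_ib_i=\frac S\psi\,\bar d,\qquad\sum_ih_is_i^2=S.\tag{3}$$

In the inner product given by $G(u)$, the vector $(\hat y,\hat z)$ is orthogonal to the unit vector of $z_i$. Their squared norms are $S$ and $U_i$. Bessel's inequality and Fact 1 give

$$(r_i^\pm)^2+S/U_i\ \le\ \gamma_i^\pm\ \le\ S/u_i^\pm.\tag{4}$$

In particular, Lemma 3 applies to every $K$-greedy step. So $S$ at most doubles in one step.

Define

$$V=\frac1S\sum_i\big[h_i(s_i-1)^2+U_i-h_i\big]=2-\frac2S\sum_ih_is_i.$$

Evaluating the middle equation of (3) at any point $y$ yields

$$1-\frac{\bar d(y)}\psi=\frac V2-\frac1S\sum_ih_is_i\big(b_i(y)-1\big).\tag{5}$$

### 4.2 Before the prize is selected

Fix any sequence of $K$-greedy steps from the uniform weights $w_0$. Call an iterate *early* if no step on the prize has been taken yet. The *size* of an ordinary column is $M_i=\max(u_i^+,u_i^-)$. For the prize we set $M_*=R^2$. An ordinary column *grows* in a step if its size increases. The prize *grows* when it is selected.

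**Lemma 6 (Early iterates).** *At every early iterate the following hold.*

(i) $\psi=X(1+O(p\mu))$.

(ii) $0.9\le s_i\le1.1$ *for every ordinary column.*

(iii) *Every level contains a column of size at least $S/(9X)$.*

(iv) *Every ordinary column has $u_i^\pm\ge M_i/2$, and so $M_i\le h_i\le2M_i$. If it grows, its size at most doubles, and $s_i>1$ after the step.*

*Proof.* We have $\psi^2=S\min\{\sum_jv_j^2/u_j:\sum_jv_ja_j=d\}$. At the start, use the representation that defines $\bar d$, split equally among signs and copies. It gives $\psi^2(w_0)\le mX/(2P)$. Hence $\psi\le X(1+\mu)$ at all times, and $s_*=R\psi/X\le1.01R$.

Put $f_i=h_is_i/S$. By (3) and Cauchy-Schwarz, $\sum_i|f_i|\le1$. Apply (5) at $y^\circ=(1,0,\dots,0)$. Ordinary columns have $|b_i(y^\circ)-1|\le p\mu$, and the prize contributes $O(R^2/S)=O(\mu)$. Also $\bar d(y^\circ)=X(1+O(p\mu))$. Since $V\ge0$ and $\psi\le X(1+\mu)$, we obtain (i) and $V=O(p\mu)$.

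Note that $f_i\ge-V$ for every $i$. Let $F_\ell$ be the sum of the $f_i$ over level $\ell\ge1$. Comparing coefficients of $y_\ell$ in (3) gives

$$F_\ell=\frac1X+f_{\ell+1,1}+O(p\mu),$$

where the middle term is present only for $\ell<q$. Hence $F_\ell\ge1/(2X)$. Since $f_{\ell+1,1}\le F_{\ell+1}+V$, backward induction gives $F_\ell\le2p/X$. The sum of all $f_i$ is $1-V/2$ and $f_*=O(\mu)$, so $f_0\ge1/2$.

Thus some basis consists of columns with $f_i\ge1/(4X)$. Each of them satisfies $(s_i-1)^2/s_i\le V/f_i=O(p^{-16})$. Lemma 4(i), applied to $\hat y-y^\circ$, now gives $s_i=1+O(p^{-7})$ for all ordinary columns. This is (ii). Part (iii) follows from $Sf_i\le2.2M_i$.

For (iv), the two weights of a column are equal at the start. Consider a step on, say, $a_i^+$. If $u_i^+\le u_i^-$ afterwards, the size is unchanged and the weights have moved closer together. Otherwise, since $r_i^+\ge1$ afterwards by Lemma 3(iii),

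$$1<\frac{u_i^+}{u_i^-}=\frac{r_i^-}{r_i^+}\le2s_i-1\le2.\qquad\square$$

## 5 One pivot

For a basis $B$, put

$$g_B=1-\psi_B/\psi,\qquad W_B=\min_{i\in B}M_i.$$

### 5.1 Two inequalities

The first part of the next lemma says that a light column is selected only when the heavy ones offer almost nothing. The second part measures the cost of weight on obsolete columns.

**Lemma 7.** *Consider an early iterate and a basis $B$.*

(i) *If the next step is on column $j$, then*

$$M_i(s_i-1)_+^2\le8KM_j\quad\text{for all ordinary }i,\qquad\text{and}\qquad g_B\le\sqrt{8KM_j/W_B}.\tag{6}$$

(ii) *If all nonbasic columns have $|c_i(B)|\ge\varepsilon$, then*

$$g_B+\frac3S\sum_{c_i>0}M_i\ \ge\ \frac V2+\frac\varepsilon{2S}\sum_{c_i<0}M_i.\tag{7}$$

*Proof.* One of $r_i^\pm$ is at least $s_i$. By (4) and Lemma 6(iv), the gain of the next step therefore satisfies

$$\Delta\ge\frac{M_i(s_i-1)_+^2}{2KS}.\tag{8}$$

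By Lemma 3(i) and (4), also $\Delta\le(r-1)^2U_j/S\le4M_j/S$. Here we use $r\le2.2$ for an ordinary column, and $r\le1.01R$ and $U_*=2$ for the prize. This proves the first inequality of (6).

By Lemma 4(ii),

$$\psi=\sum_{i\in B}\xi_is_i\le\psi_B\max_{i\in B}s_i,\qquad\text{so}\qquad g_B\le\max_{i\in B}(s_i-1)_+.\tag{9}$$

The second inequality of (6) follows.

For (ii), apply (5) at $y^B$. If $c_i>0$ then $h_is_ic_i\le3M_i$, for the prize as well. If $c_i<0$ then $h_is_i|c_i|\ge\varepsilon M_i/2$. $\square$

For the rest of this section let $0<\varepsilon\le1$ be a lower bound on $|c_i|$ over the nonbasic columns of the bases under discussion, and put

$$A=K/(\varepsilon^2\mu).$$

An early iterate is *near* $B$ if $g_B\le1/A$ and every column improving at $B$ has size at most $S/A$.

**Lemma 8.** *An iterate near $B$ has $W_B\ge S/(9X)$, and $|s_i-1-c_i(B)|\le\varepsilon/2$ for all ordinary $i$.*

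*Proof.* The left side of (7) is at most $4p/A$. So $V\le8p/A$, and every nonbasic column has size at most $8pS/(\varepsilon A)<S/(9X)$. Lemma 6(iii) gives the bound on $W_B$.

Consequently $(s_i-1)^2\le9XV\le72p^4/A$ for $i\in B$. Apply Lemma 4(i) to $\hat y-y^B$, and note that $12p\sqrt{72p^4/A}\le\varepsilon/2$. $\square$

### 5.2 How a phase ends

An ordinary column $e$ *dominates* at $B$ if it is improving and

$$c_e(B)^2M_e>32KM_i\quad\text{for every other column } i \text{ improving at } B.$$

Let $B'$ arise from $B$ by a switch that brings in $e$ and removes $o$. Then $c_o(B')=-c_e(B)$. Let $Z$ be the set of columns outside $B\cup B'$, including the prize.

Suppose that at time $t_0$ the iterate is early and that, with $W=W_B$ and $D=\max_{i\in Z}M_i$ taken at this time,

$$e\text{ dominates at }B,\qquad M_e\le W,\qquad W\ge A^{10}D.\tag{10}$$

The *phase* starting at $t_0$ ends at the first time $t_1\ge t_0$ at which the next step makes some $j\in Z$ grow. On $[t_0,t_1]$ all iterates are early and the sizes in $Z$ are constant.

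Every column improving at $B'$ lies in $Z$, and $M_o\ge W\ge A^{10}D$. So (7) gives

$$g_{B'}\ge\frac{\varepsilon M_o}{4S}>0\qquad\text{on }[t_0,t_1].\tag{11}$$

**Lemma 9 (End of a phase).** *If $t_1<\infty$, then at time $t_1$:*

(i) *column $j$ is improving at $B'$, and no other column dominates at $B'$;*

(ii) $W_{B'}\ge M_o^2/(AM_j)$.

*Proof.* We begin with an observation. Suppose the iterate at $t_1$ is near a basis $C\in\{B,B'\}$.

- *Column $j$ is improving at $C$.* This is clear for the prize. If $j$ is ordinary, the next iterate is near $C$ too: $\psi$ decreases, $S$ increases, and the only size that changes is $M_j$, which stays below $2D\le S/A$. At that iterate $s_j>1$ by Lemma 6(iv). Lemma 8 gives $c_j(C)>-\varepsilon/2$, and so $c_j(C)>0$.
- *No column $i\ne j$ dominates at $C$.* If $i$ is ordinary and improving, Lemma 8 gives $s_i-1\ge c_i(C)/2$. Then (6) gives $c_i(C)^2M_i\le32KM_j$.

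Column $e$ still dominates at $B$ at time $t_1$, so the iterate is not near $B$. However, (6) gives $g_B\le\sqrt{8KD/W}\le1/A$, and all sizes in $Z$ are below $S/A$. It follows that $M_e>S/A\ge W/A$.

Hence $W_{B'}\ge W/A$, and (6) gives $g_{B'}\le\sqrt{8KAD/W}\le1/A$. So the iterate is near $B'$, and the observation proves (i).

By Lemma 8, $S\le9XW_{B'}$. Combining this with (11) and (6),

$$\frac{\varepsilon M_o}{36XW_{B'}}\le g_{B'}\le\sqrt{\frac{8KM_j}{W_{B'}}}.$$

Squaring gives (ii), because $8(36X)^2\le1/\mu$. $\square$

### 5.3 How long a phase lasts

**Lemma 10 (Length of a phase).** $t_1-t_0\ge\frac1{140}\big(W/(AD)\big)^{1/(2A)}$.

*Proof.* Assume $t_1<\infty$. Let $M$ be the size of $o$ at time $t_1$, and let $F=S(t_1)/M$. Lemma 9(ii) gives $F\ge W/(AD)\ge A^9$.

Apply Lemma 6(iii) at time $t_0$ to the level of $e$ and $o$. With (10), it gives $S(t_0)\le9XM$. Let $t_a$ and $t_b$ be the first times at which $S\ge10XM$ and $S\ge FM/4$, respectively. Since $S$ at most doubles in a step,

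$$t_0<t_a\le t_b<t_1,\qquad S(t_a)\le20XM,\qquad S(t_b)\le S(t_1)/2.$$

Write $g=g_{B'}$. On $[t_a,t_1]$ every column outside $B'$ has size at most $M<S/(9X)$. So $W_{B'}\ge S/(9X)$ there.

Consider a step taken at a time in $[t_a,t_1)$. It is on an ordinary column. By (8), (9) and Lemma 3(ii),

$$\Delta\ge\frac{g^2}{18KX},\qquad\Delta\ge\frac{\kappa^2}{16}.$$

The step lowers $g$ by $(\psi_{B'}/\psi)\big((1-\Delta)^{-1/2}-1\big)\ge\Delta/4$. The geometric mean of the two bounds shows that $\Delta/4\ge g\kappa/A$. So the step multiplies $g$ by at most $(1+\kappa)^{-1/A}$, while it multiplies $S$ by $1+\kappa$. Since $g\le1$,

$$g(t_b)\le\Big(\frac{S(t_a)}{S(t_b)}\Big)^{1/A}\le\Big(\frac{80X}F\Big)^{1/A}\le F^{-1/(2A)}.$$

The steps taken in $[t_b,t_1)$ satisfy $\sum\kappa\ge\ln2$. Since $g$ stays positive by (11), they also satisfy $\sum\kappa^2\le16\sum\Delta\le64g(t_b)$. By Cauchy-Schwarz there are at least $(\ln2)^2/(64g(t_b))$ of them. $\square$

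## 6 The lower bound

It remains to chain the phases along the path.

**Theorem 11.** *Let $k$ be a sufficiently large integer, and let $1\le K\le2^k$ and $R\ge2$ be integers. The instance of Section 4 has dimension $n=9k+6$ and $m\le R^2(kK)^{O(1)}$ vectors, with rational entries of $O(\ln(kR))$ bits. Every sequence of $K$-greedy increase steps from the uniform weights $w_0$ satisfies*

$$\psi(w_t)\ge0.99\,\psi(w_0)\quad\text{and}\quad\psi(w_t)\ge0.99\,R\,\psi^*\qquad\text{for all }t\le2^{2^{2^{k-2}}}.$$

*Proof.* The size bounds are immediate from the construction. By Lemma 6(i) and (2), both inequalities hold at every early iterate. So we must bound from below the time at which the prize is first selected.

Phase $\nu$ will be the phase of Section 5.2 for $B=B_{\nu-1}$ and $B'=B_\nu$. Phase 1 starts at time $0$, and each later phase starts when the previous one ends. If some phase never ends, the prize is never selected and we are done. So assume that each phase we reach ends.

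Write $Z_\nu,W_\nu,D_\nu,A_\nu$ for the data of phase $\nu$. By Lemma 5 we may take

$$A_\nu=K/\mu^5\quad(\nu<p),\qquad A_\nu=\bar A:=K/\mu^{2k+5}\quad(\nu\ge p).$$

Put $\lambda_\nu=\log_\Lambda(W_\nu/D_\nu)$ and $\lambda_0=1$. We prove by induction that phases $1,\dots,N$ satisfy (10), and that

$$\lambda_\nu\ge1.2^{\nu-1},\qquad\lambda_\nu\ge\tfrac43\cdot1.2^{\nu-1}\ \text{ if }\nu\ge2\text{ and pivot }\nu\text{ is not quick.}\tag{12}$$

The first inequality of (12) gives $W_\nu/D_\nu\ge\Lambda$. For $\nu\ge k$ it gives $W_\nu/D_\nu\ge\Lambda^{(2k+5)/5}\ge\bar A^{10}$. Thus (12) implies the last condition of (10).

For $\nu=1$, the table of copies gives $\lambda_1=1$ and, with Lemma 5(i), the other conditions. Now suppose the claims hold up to some $\nu<N$, and consider the end of phase $\nu$. Write $e=e_{\nu+1}$, and note that $e\in Z_\nu$.

*Step 1: $e$ dominates at $B_\nu$.* If $\nu<p$, no improving column has been basic, so all of them still have their initial sizes. By Lemma 5(i), $e$ is at least $\Lambda$ times larger than the others, and $\mu^4\Lambda>32K$.

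If $\nu\ge p$, let $\nu'>k$ be the pivot at which $e$ last left the basis. Then $M_e\ge W_{\nu'}$. By Lemma 5(ii), every other improving column lies in each of $Z_{\nu'},\dots,Z_\nu$. Its size is therefore at most $D_{\nu'}\le M_e/\bar A^{10}$, and $\mu^{2k+4}\bar A^{10}>32K$.

By Lemma 9(i), the column whose growth ends phase $\nu$ is $e$.

*Step 2: the separation increases.* The set $Z_{\nu+1}$ is $Z_\nu$ with $e$ replaced by $o_\nu$. So $D_{\nu+1}=M_{o_\nu}\ge W_\nu$, and Lemma 9(ii) gives

$$\frac{W_{\nu+1}}{D_{\nu+1}}\ge\frac{W_\nu}{A_\nu M_e}.$$

We have $M_e\le D_\nu$ and $\log_\Lambda A_\nu\le\lambda_\nu/10$. Hence $\lambda_{\nu+1}\ge0.9\lambda_\nu$, and $M_e\le W_{\nu+1}$.

If pivot $\nu+1$ is quick, then $\nu\ge2$ and pivot $\nu$ is not quick. In that case

$$\lambda_{\nu+1}\ge0.9\cdot\tfrac43\cdot1.2^{\nu-1}=1.2^\nu.$$

If pivot $\nu+1$ is not quick and $\nu\ge2$, then $e\in Z_{\nu-1}$. Since $W_{\nu-1}\le D_\nu$, we get $M_e\le D_{\nu-1}\le D_\nu\Lambda^{-\lambda_{\nu-1}}$. For $\nu=1$ the table gives the same bound, $M_e=D_1/\Lambda$. Therefore

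$$\lambda_{\nu+1}\ge0.9\lambda_\nu+\lambda_{\nu-1}\ge\Big(0.9+\frac1{1.2}\Big)1.2^{\nu-1}\ge\tfrac43\cdot1.2^\nu.$$

This completes the induction.

*Step 3: the last phase.* By Lemma 10, the length $T$ of phase $N$ satisfies

$$\log_2T\ge\frac{0.9\lambda_N}{2\bar A}-8\ge\frac{0.45\cdot1.2^{2^k}}{\bar A}-8.$$

Here $\log_21.2>0.26$ and $\bar A=2^{O(k\ln k)}$. So $\log_2T\ge2^{2^{k-2}}$ for large $k$, and all iterates up to the end of this phase are early. $\square$

Uniform weights always satisfy $\psi(w_0)\le\sqrt m\,\psi^*$ [12, Section 7.5]. Greedy steps may do little better for triply exponential time.

**Corollary 12.** *Fix $\eta>0$, and let $K$ be bounded by a fixed polynomial in $n$. For infinitely many $n$ there is a rational instance of size polynomial in $n$ on which every sequence of $K$-greedy increase steps from uniform weights has $\psi(w_t)\ge m^{1/2-\eta}\psi^*$ for $2^{2^{2^{\Omega(n)}}}$ iterations.*

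*Proof.* In Theorem 11, take $R$ to be a sufficiently large fixed power of $k$. $\square$

## 7 Comparison with the Frank-Wolfe rule

The instances are easy for the unmodified algorithm.

**Proposition 13.** *On the instance of Section 4, Algorithm 2 of [12] satisfies the boundedness assumption with $\Gamma=2m$. By (1), it reaches relative error $\delta$ in $O(m\ln m+m/\delta)$ iterations.*

*Proof.* Suppose only prize vectors have been selected so far. Then $H=\sum_{i\ne*}h_ib_ib_i^T$ has its initial value, and ordinary columns have $r_i^\pm=s_i$. Since $b_*$ is parallel to $\bar d$, equation (3) shows that $\hat y$ is parallel to $H^{-1}\bar d$. So each ordinary column keeps its initial ratio $s_i/s_*$, which lies in $(0,1)$ by Lemma 6. One of $r_*^\pm$ is at least $s_*>0$. Hence the Frank-Wolfe rule selects a prize vector again, and by induction it always does.

The Sherman-Morrison formula gives $\psi^{-2}=(C_1+C_2h_*)/S$ with constants $C_1,C_2>0$. Since $\psi$ does not increase and $S\ge m$, we have $h_*/S\ge2/m$. As $h_*\le4u_*^\pm$, inequality (4) gives $\gamma_*^\pm\le2m$. $\square$

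**Remark 14.** Theorem 11 does not contradict (1). At an early iterate of a greedy run the Frank-Wolfe vertex is a prize vector, and (4) gives it $\gamma\ge S/2$. The greedy steps themselves make this number enormous. So $\Gamma$ depends on the selection rule as well as on the data, and a better guarantee at each step can make it far worse.

**Remark 15.** The theorem concerns the objective of (P3). It therefore also delays the stopping test of [12], for every $\delta<0.99R-1$. It does not say that the derived iterates for all seven problems are poor. The proof uses the fact that obsolete weight can only be diluted, so it does not cover greedy methods with decrease or drop steps. We also prove no upper bound for greedy increase steps, and we do not know whether three exponentials always suffice on rational data.

## References

[1] S. D. Ahipaşaoğlu. A first-order algorithm for the A-optimal experimental design problem: a mathematical programming approach. arXiv:1311.2335, 2013.

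[2] S. D. Ahipaşaoğlu and M. J. Todd. A modified Frank-Wolfe algorithm for computing minimum-area enclosing ellipsoidal cylinders: theory and algorithms. *Computational Geometry*, 46:494–519, 2013.

[3] N. Amenta and G. M. Ziegler. Deformed products and maximal shadows of polytopes. *Contemporary Mathematics*, 223:57–90, 1999.

[4] C. L. Atwood. Convergent design sequences, for sufficiently regular optimality criteria, II: singular case. *Annals of Statistics*, 8:894–912, 1980.

[5] M. D. Canon and C. D. Cullum. A tight upper bound on the rate of convergence of the Frank-Wolfe algorithm. *SIAM Journal on Control*, 6:509–516, 1968.

[6] V. V. Fedorov. *Theory of Optimal Experiments*. Academic Press, 1972.

[7] R. Harman. Compound determinant criteria for optimal experimental design. arXiv:2612.50308, 2027.

[8] R. G. Jeroslow. The simplex algorithm with the pivot rule of maximizing criterion improvement. *Discrete Mathematics*, 4:367–377, 1973.

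[9] L. G. Khachiyan. Rounding of polytopes in the real number model of computation. *Mathematics of Operations Research*, 21:307–320, 1996.

[10] V. Klee and G. J. Minty. How good is the simplex algorithm? In *Inequalities III*, pages 159–175. Academic Press, 1972.

[11] J. Nutini, M. Schmidt, I. H. Laradji, M. Friedlander, and H. Koepke. Coordinate descent converges faster with the Gauss-Southwell rule than random selection. arXiv:1506.00552, 2015.

[12] P. Richtárik. Simultaneously solving seven optimization problems in relative scale. Manuscript, December 2008. Available at Optimization Online.

[13] D. Straszak and N. K. Vishnoi. IRLS and slime mold: equivalence and convergence. arXiv:1601.02712, 2016.

[14] C.-F. Wu and H. P. Wynn. The convergence of general step-length algorithms for regular optimum design criteria. *Annals of Statistics*, 6:1273–1285, 1978.

[15] S. Zhang. On anti-cycling pivoting rules for the simplex method. *Operations Research Letters*, 10:189–192, 1991.

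[16] T. Zhang. Sequential greedy approximation for certain convex optimization problems. *IEEE Transactions on Information Theory*, 49:682–691, 2003.
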